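# MN-PSM: Sharp Sampling Threshold and Optimal Recovery of Low Rank Objects from One Projection per Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic tomography often provides a single projection of each time frame. The usual remedy is a partially separable model (PSM), in which the object has rank $K$ and both its spatial and temporal factors are unknown. We determine when this bilinear problem has a unique solution, and solve it by linear algebra. For almost every rank-$K$ object, $2K^2$ projections at distinct angles are necessary and sufficient to identify the temporal subspace. To recover every frame up to polynomial degree $n$, the exact number is $K\max\{2K,n+1\}$, apart from the lowest degrees. Neither navigator data nor temporal smoothness is needed. We also characterize the objects for which no number of projections suffices: they are those whose frames span a directional derivative. The proposed algorithm, MN-PSM, builds a navigator from the moments of the projections. It is Lipschitz stable. In Gaussian noise, for fixed rank, well-spread views and $o(n^2)$ frames, it asymptotically attains the minimax error of an oracle that is given the temporal factors, including the constant.

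## I. Introduction

In dynamic CT and radial dynamic MRI the object changes during the scan. In the extreme case each frame is seen from one direction only, so that no two projections belong to the same image.

Low rank models [1], [2] perform well even in this case. A recent example is RED-PSM of Iskender, Klasky and Bresler [3], which combines a rank constraint with a temporal basis and a learned denoiser. Its guarantee is convergence to a stationary point of a non-convex objective. That leaves three basic questions. Do the projections determine a low rank object? How many are needed? Can the true object be computed efficiently and stably? We answer all three for the parallel-beam geometry.

### A. Proposed Approach

By the Helgason–Ludwig conditions, the $m$-th moment of the projections of an image is a homogeneous polynomial of degree $m$ in the view direction. For a dynamic object, each moment therefore gives a time series in which the temporal factors are modulated by unknown polynomials.

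We multiply these time series by further, known polynomials to bring them to a common degree $L$. This gives $(L+1)(L+2)/2$ vectors in a space of dimension $K(L+1)$ that depends only on the temporal subspace and the angles. The two numbers agree at $L=2K-2$, and the vectors then generically form a basis. Intersecting modulated copies of their span isolates the temporal subspace. The spatial factors follow by least squares. We call the method moment-navigated PSM (MN-PSM).

### B. Previous Work

*1) Dynamic MRI.* Two-step PSM methods [1] obtain the temporal subspace from navigator measurements repeated in every frame. Guarantees for this strategy appear in [4]. With one spoke per frame, a navigator spoke would use the entire acquisition. Navigator-free methods estimate the subspace from a low-resolution reconstruction [5] or from the center of $k$-space [6], and are validated empirically. Recovery of a low rank matrix from different measurements of each column has been proved for Gaussian sensing matrices [7]. That result does not cover the Radon transform.

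*2) Dynamic tomography.* Willis and Bresler [8] proved unique and stable recovery under spatial and temporal band limits. Joint reconstruction and factorization is studied in [3], [9], with guarantees on the optimization. The closest work is ProSep [10], which poses the uniqueness and stability problem considered here. It analyzes the two linear problems obtained by fixing one factor, and so obtains necessary conditions. It also observes numerically that the bit-reversed view order is well conditioned. To our knowledge, no sufficient condition was known when both factors are unrestricted.

*3) Sources of the techniques.* We use the ridge polynomial decomposition of Logan and Shepp [11]. Basu and Bresler [12] used moment conditions to identify unknown view angles of a static object. Generalized Sylvester matrices and intersections of shifted subspaces come from multichannel deconvolution and blind equalization [13], [14]. Here the moments play the role of channels, with one channel of each degree, and modulation by the view angle replaces delay.

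### C. Contributions

**1.** We find the exact generic sampling threshold for every angular schedule, including schedules that repeat angles (Theorem 1). For $n\ge 2K-1$ it equals the threshold for known temporal factors.

**2.** We characterize, without a genericity assumption, the spatial factors for which recovery is possible (Theorem 2).

**3.** We give a direct algorithm that works at the threshold, and a stability bound for well-spread views. The bound also applies to any other rank-$K$ reconstruction that fits the data (Theorem 3).

**4.** We show that in noise, ignorance of the temporal factors has asymptotically no cost (Theorem 4).

**5.** We verify the stability hypotheses for random and bit-reversed schedules, and for Gaussian random objects (Propositions 1 and 2).

## II. Problem Statement

Let $\Omega$ be the unit disc with measure $dx/\pi$. Let $\mathbb F$ be $\mathbb R$ (CT) or $\mathbb C$ (MRI). An *object* is a sequence $f=(f_0,\dots,f_{P-1})$ of $\mathbb F$-valued images in $L^2(\Omega)$. The data are the projections

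$$g_t=\mathcal R_{\theta_t}f_t,\qquad t=0,\dots,P-1,$$

where $\mathcal R_\theta$ is the Radon transform at angle $\theta$. The *schedule* $(\theta_t)\in[0,\pi)^P$ is known. As in [3], the detector coordinate is treated as continuous. We use mean-square norms in time: $\|f\|^2=P^{-1}\sum_t\|f_t\|^2$, and $\|v\|^2=P^{-1}\sum_t|v_t|^2$ on $\mathbb C^P$. The space $\mathbb C^K$ has the Euclidean norm $|\cdot|$.

An object of rank $K$ has the form

$$f_t=\sum_{k=0}^{K-1}\Psi_{tk}\Lambda_k,\qquad\text{briefly } f=\Lambda\Psi^T,$$

where the images $\Lambda_k$ are linearly independent and $\Psi\in\mathbb F^{P\times K}$ has rank $K$. Write $\psi_t^T$ for row $t$ of $\Psi$. The complex column span $V_0$ of $\Psi$ depends only on $f$. It is the *temporal subspace*.

Finitely many projections never determine an image in $L^2(\Omega)$, so a resolution must be specified. Let $\Pi_n$ be the orthogonal projector onto polynomials of degree at most $n$, applied to each frame. For a static image, $n+1$ distinct views are necessary and sufficient to determine this part. The object itself is not assumed to be a polynomial.

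**Definition 1 (Identifiability).** A *competitor* of $f$ is an object over $\mathbb F$ of rank at most $K$ with the same data. The data *determine $V_0$* if every competitor has temporal subspace $V_0$. They *determine $f$ to degree $n$* if every competitor $f'$ satisfies $\Pi_nf'=\Pi_nf$.

If $\Pi_nf$ has rank $K$, the second property implies the first. Indeed, the temporal subspace of $f'$ contains that of $\Pi_nf'=\Pi_nf$, which is $V_0$.

**Definition 2 (Effective number of views).** If the distinct angles of the schedule occur $p_1,\dots,p_r$ times, set

$$P_*=\sum_{j=1}^r\min\{p_j,K\}.$$

Thus $P_*=P$ unless some angle is used more than $K$ times.

## III. Partially Separable Models in the Moment Domain

Let $\mathcal T_m$ be the space of complex homogeneous polynomials (forms) of degree $m$ in $\xi=(\xi_1,\xi_2)$. We identify a form with its restriction to $\xi=(\cos\theta,\sin\theta)$, and use the mean-square norm over $\theta\in[0,\pi)$. With $z=\xi_1+i\xi_2$ and $w=\xi_1-i\xi_2$, the monomials $z^{m-j}w^j=e^{i(m-2j)\theta}$, $0\le j\le m$, are an orthonormal basis.

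Let $U_m$ be the Chebyshev polynomial of the second kind, and put $u_{m,\theta}(x)=U_m(x_1\cos\theta+x_2\sin\theta)$. The $m$-th moment of an image $\lambda$ is

$$(H_m\lambda)(\theta)=\langle\lambda,u_{m,\theta}\rangle=\frac1\pi\int_{-1}^1(\mathcal R_\theta\lambda)(s)\,U_m(s)\,ds .$$

The moments at angle $\theta$ determine $\mathcal R_\theta\lambda$.

We use the following classical facts [11]. Let $\mathcal Z_m$ be the space of polynomials of degree at most $m$ that are orthogonal to all polynomials of lower degree. Then $L^2(\Omega)=\bigoplus_m\mathcal Z_m$, the functions $u_{m,\theta}$ span $\mathcal Z_m$, and

$$\langle u_{m,\theta},u_{m,\phi}\rangle=\frac{\sin((m+1)(\theta-\phi))}{(m+1)\sin(\theta-\phi)}.\tag{1}$$

It follows that $\sqrt{m+1}\,H_m$ maps $\mathcal Z_m$ unitarily onto $\mathcal T_m$ and annihilates the other summands. Together with Bessel's inequality, this gives

$$\|\Pi_n\lambda\|^2=\sum_{m\le n}(m+1)\|H_m\lambda\|^2,\qquad \sum_m|H_m\lambda(\theta)|^2\le\|\lambda\|^2 .\tag{2}$$

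Set $h_m=(H_m\Lambda_k)_k\in\mathcal T_m^K$. Let $y_m\in\mathbb F^P$ collect the measured moments, $y_m(t)=H_mf_t(\theta_t)$. The PSM becomes

$$y_m=E_mh_m,\qquad\text{where }E_m:\mathcal T_m^K\to\mathbb C^P,\quad (E_mp)(t)=\psi_t^Tp(\theta_t).\tag{3}$$

Write $V_m=V_m(\Psi)$ for the range of $E_m$. For $m=0$ this is the temporal subspace.

With the unitary matrix $D=\operatorname{diag}(e^{i\theta_t})$, we have

$$E_{m+1}(zp)=DE_mp,\qquad E_{m+1}(wp)=D^{-1}E_mp.\tag{4}$$

Hence injectivity of $E_m$ passes to all lower degrees, and surjectivity passes to all higher degrees.

## IV. Proposed Method: MN-PSM

### A. The Moment Navigator

Fix a degree $L$. Let $Y_L$ be the matrix with columns

$$D^{L-m-2j}y_m,\qquad 0\le m\le L,\quad 0\le j\le L-m.\tag{5}$$

It is computed from the data alone. By (3) and (4) it factors as

$$Y_L=E_LM_L,\qquad M_L:\bigoplus_{m=0}^L\mathcal T_{L-m}\to\mathcal T_L^K,\quad M_L(q_0,\dots,q_L)=\sum_mq_mh_m .\tag{6}$$

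The operator $E_L$ depends only on $\Psi$ and the schedule, and $M_L$ depends only on $\Lambda$. If $M_L$ is onto, the data reveal $V_L=\operatorname{range}Y_L$. We then look for the vectors that remain in $V_L$ after multiplication by every form of degree $L$.

### B. Algorithm

**Algorithm 1: MN-PSM**

**Input:** $K$, $L$, $n$, and possibly noisy moments $\tilde y_m$, $m\le\max\{L,n\}$.

1. Form $\tilde Y_L$ from the $\tilde y_m$ as in (5). Let $\hat S$ be the orthogonal projector onto its $K(L+1)$ leading left singular vectors.
2. Put $\hat C_j=D^{-(L-2j)}(I-\hat S)D^{L-2j}$ and $\hat B=\hat C_0+\hat C_L+\frac1{L+1}\sum_{j=0}^L\hat C_j$.
3. Let the columns of $\hat\Psi$ be orthonormal eigenvectors of $\hat B$ for its $K$ smallest eigenvalues.
4. For $m\le n$, form $\hat E_m$ from $\hat\Psi$ as in (3), and compute the least-squares solution $\hat h_m=\hat E_m^{+}\tilde y_m$.
5. Return $\hat f=\hat\Lambda\hat\Psi^T$, where the $\hat\Lambda_k$ are the polynomials of degree at most $n$ with moments $\hat h_m$.

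The extra weight on $j=0$ and $j=L$ produces a spectral gap independent of $L$.

### C. Computational Cost

The matrix $3I-\hat B$ has an explicit factor with $K(L+1)^2$ columns, so Steps 1–3 amount to two thin SVDs. The matrices $D^{-m}\hat E_m$ are nested, so one QR factorization serves all degrees in Step 4. Given the moments, the factors of $\hat f$ cost $O(PK^2(L^4+n^2))$ operations.

## V. Recovery Analysis

All proofs are in the Supplementary Material.

### A. Uniqueness

In the next theorem, "almost every" refers to Lebesgue measure on $\Psi$ and on the components of $\Lambda$ of degree at most $\max\{n,2K-2\}$. The remaining components are arbitrary. Competitors need not be generic.

**Theorem 1 (Sharp threshold).** *Fix $K$, $n$ and any schedule with $P\ge K$. The following hold for almost every rank-$K$ object over $\mathbb F$.*

*(i) If $P_*\ge2K^2$, the data determine $V_0$. If $K<P_*<2K^2$, they do not.*

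*(ii) Suppose $n\ge1$ and $(n+1)(n+2)\ge2K$. The data determine $f$ to degree $n$ if and only if*

$$P_*\ \ge\ K\max\{2K,\ n+1\}.$$

*In the positive cases, Algorithm 1 with $L=2K-2$ and exact data returns $V_0$ and $\Pi_nf$, respectively.*

The case $P_*=K$ omitted from (i) is trivial: either $P=K$, or all angles coincide. Part (i) shows that the necessary conditions obtained by fixing one factor are not sufficient for identifying $V_0$. It also shows that the cost of identifying $V_0$ does not depend on the resolution.

We next remove the genericity assumption on the spatial factors.

**Definition 3 (Derivative-free).** Extend images by zero outside $\Omega$. The factors $\Lambda$ are *derivative-free* if no nonzero complex linear combination of the $\Lambda_k$ equals $a\cdot\nabla u$, with $a\in\mathbb C^2\setminus\{0\}$ and $u$ a compactly supported distribution.

This property depends only on the span of the frames.

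**Theorem 2 (The only obstruction).** *Let $f=\Lambda\Psi^T$ be any object of rank $K$.*

*(i) If $\Lambda$ is derivative-free, then $M_L$ is onto for all sufficiently large $L$. For any such $L$, if $E_{L+1}$ and $E_n$ are injective, the data determine $V_0$ and determine $f$ to degree $n$. Algorithm 1 returns both.*

*(ii) If $\Lambda$ is not derivative-free and $E_2$ is injective, then the data do not determine $V_0$, however large $P$ is. They then fail to determine $f$ to any degree $n$ at which $\Pi_nf$ has rank $K$.*

The injectivity conditions are mild. By Lemma 2, $E_m$ is injective for almost every $\Psi$ once $P_*\ge K(m+1)$. It is also injective for almost every schedule if the rows of a given $\Psi$ contain $m+1$ disjoint bases.

### B. Stability

From now on, normalize the factorization so that the columns of $\Psi$ are orthonormal in the mean-square norm. Then $\|f\|^2=\sum_k\|\Lambda_k\|^2$. Stability is governed by two numbers,

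$$\gamma_L=\min_{\|p\|=1}\|M_L^*p\|,\qquad \delta_N=\|E_N^*E_N-I\| .$$

The first depends only on $\Lambda$, and is positive exactly when $M_L$ is onto. The second depends only on $\Psi$ and the schedule. By (4) it is nondecreasing in $N$.

**Theorem 3 (Lipschitz stability).** *Let $L\ge1$, $\gamma_L>0$ and $\delta_N\le\frac12$, where $N=\max\{n,2L\}$. Let $\tilde y_m=y_m+\nu_m$ with arbitrary errors $\nu_m$, and put $\varepsilon^2=\sum_{m\le L}(L+1-m)\|\nu_m\|^2$. If $\sqrt{n+1}\,\varepsilon\le\gamma_L/600$, then:*

*(i) The output of Algorithm 1 satisfies*

$$\|\hat f-\Pi_nf\|\le2\Big(\sum_{m\le n}(m+1)\|\nu_m\|^2\Big)^{1/2}+360\sqrt{n+1}\,\frac{\|f\|}{\gamma_L}\,\varepsilon .\tag{7}$$

*(ii) If $f'$ is any object of rank at most $K$ whose moments at the scheduled angles are the $\tilde y_m$, then $\|\Pi_nf'-\Pi_nf\|$ obeys the same bound.*

The factors $\sqrt{m+1}$ reflect the ill-posedness of static Radon inversion, as (2) shows. The errors may include model mismatch: by (2), adding a residual object $r$ to $f$ contributes errors with $\sum_m\|\nu_m\|^2\le\|r\|^2$.

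Part (ii) turns a small data residual into a bound on the reconstruction error for any rank-constrained method, including RED-PSM. It does not require that the method has found a global minimum.

### C. Comparison with an Oracle

Suppose the $\nu_m(t)$ are independent centered Gaussians over $\mathbb F$ (circular if complex) with variance $\sigma^2>0$. This is white noise in the projection space $L^2((1-s^2)^{-1/2}ds)$. Define

$$\rho^2=\frac{\sigma^2K}{P}\sum_{m=0}^n(m+1)^2\ \sim\ \frac{\sigma^2Kn^3}{3P}.$$

**Theorem 4 (Oracle optimality).** *Fix $K$, $L\ge1$ and $A,\gamma>0$ such that*

$$\mathcal C=\Big\{\Lambda:\ \sum_k\|\Lambda_k\|^2<A^2,\ \ \gamma_L>\gamma\Big\}$$

*is nonempty. Let $n\to\infty$, with $P$, $\sigma$, the normalized $\Psi$ and the schedule depending on $n$, and suppose $\rho\to0$.*

*(i) For any schedules, any estimators $\check f$, even ones that are given $\Psi$, and every $\tau>0$,*

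$$\sup_{\Lambda\in\mathcal C}\Pr\big(\|\check f-\Pi_nf\|\ge(1-\tau)\rho\big)\to1 .$$

*(ii) If $\delta_n\to0$ and $P=o(n^2)$, then Algorithm 1, which is not given $\Psi$, satisfies $\|\hat f-\Pi_nf\|/\rho\to1$ in probability, uniformly over $\mathcal C$.*

By Theorem 2, every derivative-free $\Lambda$ lies in such a class. The condition $P=o(n^2)$ says that there are far fewer frames than pixels.

### D. Verifying the Hypotheses

For $P$ a power of two, the bit-reversed schedule is $\theta_t=\pi\operatorname{rev}(t)/P$, where $\operatorname{rev}$ reverses the $\log_2P$ binary digits.

**Proposition 1 (Schedules).** *(i) Let $\mu=\max_t|\psi_t|^2/K$. For independent uniform angles and $0<\delta<1$,*

$$\Pr(\delta_N>\delta)\le2K(N+1)\exp\Big(-\frac{\delta^2P}{3\mu K(N+1)}\Big).$$

*(ii) For the bit-reversed schedule, let $b$ be a power of two with $N<b\le P$. Divide time into consecutive blocks of length $b$, and let $\omega$ be the largest value of $|\psi_t-\psi_{t'}|$ within a block. Then $\delta_N\le4\omega(1+\omega)$.*

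Thus $O(\mu KN\log(KN))$ random views give $\delta_N\le\frac12$ for arbitrarily rough dynamics. If the temporal factors sample fixed, linearly independent continuous functions, the bit-reversed schedule gives $\delta_n\to0$ as soon as $P/n\to\infty$.

**Proposition 2 (Random objects).** *Let $L$ be a positive multiple of 4. Suppose the coefficients of the $\Lambda_k$ in real orthonormal bases of the spaces $\mathcal Z_m$ are independent centered Gaussians over $\mathbb F$, with variance $s_m^2$ in degree $m$. If $s_m\ge s>0$ for $L/4\le m\le3L/4$, then*

$$\Pr(\gamma_L<s/3)\le K(L+1)\exp\Big(-\frac{L}{384K(1+\log(L+1))}\Big).$$

Hence some $L=O(K\log^2(2K))$ suffices. For a power law $s_m=(m+1)^{-\alpha}$ with $\alpha>1$, we have $\mathbb E\|f\|^2=O(K)$. The condition number $\|f\|/\gamma_L$ in (7) is then typically polynomial in $K$, and it does not depend on $n$ or $P$.

## VI. Examples

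These examples are analytical. We report no numerical experiments.

*1) Rank two.* Eight projections at distinct angles identify the temporal subspace of a generic rank-two object, and seven do not. The navigator consists of the six vectors $y_0$, $D^{\pm2}y_0$, $D^{\pm1}y_1$ and $y_2$.

*2) Choice of rank.* With distinct angles and $K<P$, the largest identifiable rank is $\lfloor\sqrt{P/2}\rfloor$. The table compares it with the ranks selected for RED-PSM in [3]. The agreement is only suggestive, since those reconstructions use additional priors.

| $P$ | 32 | 64 | 128 | 256 |
|---|---|---|---|---|
| $\lfloor\sqrt{P/2}\rfloor$ | 4 | 5 | 8 | 11 |
| Walnut [3] | 3 | 4 | 6 | 10 |
| Compressed material [3] | 3 | 5 | 8 | 11 |

*3) Repeated angles.* Using each angle up to $K$ times leaves $P_*=P$, and so costs nothing in generic identifiability. This is consistent with the observation in [3] that the number of distinct angles can be reduced several-fold without loss.

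*4) Exceptional objects.* If one nonzero frame is a nontrivial translate of another, their difference is a derivative along the translation. Theorem 2(ii) then applies. This is the aperture problem: motion along the rays is invisible. The theorem also applies if the frames span two independent radial images. A combination of these has zero mass, so its Fourier transform vanishes where $\xi_1^2+\xi_2^2=0$, and it is a derivative by Lemma 5. Such objects require information beyond the rank, for example a temporal model as in [3].

## VII. Conclusions

For a generic object, low rank alone makes tomography with one projection per frame uniquely solvable. The temporal subspace costs exactly $2K^2$ projections, and the same projections also encode the spatial factors. Directional derivatives in the span of the frames are the only obstruction that more views cannot remove. In their absence, two SVDs and a least-squares fit recover the object with asymptotically the accuracy of an oracle.

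The analysis assumes a known rank and the continuous parallel-beam transform. The quantitative stability bounds need more than the injectivity that holds at the exact threshold, and their constants are not optimized. Divergent-beam geometries and the additional gain from a learned prior remain to be studied.

## Supplementary Material

Throughout, $e_0,\dots,e_{K-1}$ is the standard basis of $\mathbb C^K$.

### A. Preliminary Lemmas

The first lemma allows competitors to be constructed one degree at a time.

**Lemma 1.** *Fix a schedule and any $\Psi'\in\mathbb F^{P\times K}$. Suppose $y_m\in V_m(\Psi')\cap\mathbb F^P$ for all $m$, and $\sum_m\|y_m\|^2<\infty$. Then the $y_m$ are the measured moments of $\Lambda'\Psi'^T$ for some $\mathbb F$-valued $\Lambda'_k\in L^2(\Omega)$.*

*Proof.* Each $y_m$ can be matched by components in $\mathcal Z_m$. We must choose them to be square-summable.

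Let $\phi_1,\dots,\phi_r$ be the distinct angles, with $\theta_t=\phi_{j(t)}$. Define $F:\mathbb C^{r\times K}\to\mathbb C^P$ by $(Fc)(t)=\sum_k\Psi'_{tk}c_{j(t),k}$. Its range contains every $V_m(\Psi')$. Hence $c^{(m)}=F^+y_m$ solves $Fc^{(m)}=y_m$, and these arrays are square-summable in $m$.

By (1), the Gram matrix of $u_{m,\phi_1},\dots,u_{m,\phi_r}$ tends to the identity. For large $m$ there are therefore $\lambda_{m,k}\in\mathcal Z_m$ with

$$H_m\lambda_{m,k}(\phi_j)=c^{(m)}_{jk},\qquad\|\lambda_{m,k}\|^2\le2\sum_j|c^{(m)}_{jk}|^2.$$

Use any matching components for the finitely many other $m$, and sum over $m$. If $\mathbb F=\mathbb R$, take real parts. ∎

By (2), the summability hypothesis holds for the data of every object.

**Lemma 2.** *(i) For every schedule and almost every $\Psi\in\mathbb F^{P\times K}$, $\operatorname{rank}E_m=\min\{K(m+1),P_*\}$.*

*(ii) If the rows of $\Psi$ contain $m+1$ disjoint bases of $\mathbb F^K$, then $E_m$ is injective for almost every schedule.*

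Related rank statements appear in [4] and [10].

*Proof.* (i) The rows of $E_m$ at one angle have rank at most $\min\{p_j,K\}$, which gives the upper bound.

For the lower bound, retain $\min\{p_j,K\}$ times at each angle and list them angle by angle. Assign them the rows $e_0,\dots,e_{K-1},e_0,\dots$ cyclically. Among the first $\min\{K(m+1),P_*\}$ listed times, each $e_k$ occurs at most $m+1$ times, always at distinct angles. Evaluations of forms of degree $m$ at up to $m+1$ distinct angles are linearly independent. So a minor of the required size is a nonzero polynomial in $\Psi$.

(ii) Give each basis its own angle. Then $E_mp=0$ forces $p$ to vanish at $m+1$ distinct angles, so $p=0$. A maximal minor is thus a nonzero trigonometric polynomial in the angles. ∎

The next lemma is the deterministic recovery criterion.

**Lemma 3.** *If $M_L$ is onto and $E_{L+1}$ is injective, then $\operatorname{range}Y_L=V_L$ and*

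$$V_0=\{v:\ D^{L-2j}v\in V_L\text{ for }0\le j\le L\}.\tag{8}$$

*The data then determine $V_0$. If $E_n$ is also injective, they determine $f$ to degree $n$. On exact data, Algorithm 1 returns $V_0$ and $\Pi_nf$, respectively.*

*Proof.* The first claim follows from (6), and the inclusion $\subset$ in (8) follows from (4).

For the converse, let $1\le m\le L$, and suppose $Du=E_mp$ and $D^{-1}u=E_mp'$. By (4), $E_{m+1}(wp-zp')=0$, so $wp=zp'$. Since $z$ and $w$ are coprime, $p=zp''$ with $p''\in\mathcal T_{m-1}^K$. Hence $u=E_{m-1}p''\in V_{m-1}$.

Now suppose $D^{m-2j}v\in V_m$ for $0\le j\le m$. Applying the preceding step to $u=D^{m-1-2j}v$ gives the same statement for $m-1$. Descending from $m=L$ to $m=0$ proves (8).

Let $f'=\Lambda'\Psi'^T$ be a competitor of rank $K'\le K$. It has the same matrix $Y_L$, so $V_L\subset V_L(\Psi')$. The first space has dimension $K(L+1)$, and the second has dimension at most $K'(L+1)$. Therefore $K'=K$ and the two spaces coincide. By (4) and (8), $V_0(\Psi')\subset V_0$, and equality follows.

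We may thus take $\Psi'=\Psi$. If $E_n$ is injective, (3) determines $h_m$ for $m\le n$, and hence $\Pi_nf$.

Finally, on exact data $\hat S$ projects onto $V_L$. By (8), the positive semidefinite matrix $\hat B$ has kernel $V_0$. Steps 4 and 5 then solve (3) exactly. ∎

### B. Proof of Theorem 1

The proof has three steps:

1. Show that $M_{2K-2}$ is generically invertible, which gives sufficiency.
2. Construct competitors when $K<P_*<2K^2$.
3. Deduce necessity in Part (ii).

**Lemma 4.** *For almost every $\Lambda$ over $\mathbb F$, the operator $M_{2K-2}$ is invertible.*

*Proof.* Put $L=2K-2$. The domain and codomain both have dimension $K(2K-1)$. Consider the forms

$$h_0=e_0,\qquad h_k=z^ke_k,\qquad h_{L+1-k}=w^{L+1-k}e_k\qquad(1\le k\le K-1).$$

Each degree from $0$ to $L$ is used once. A monomial $z^aw^{L-a}$ is divisible by $z^k$ if $a\ge k$, and by $w^{L+1-k}$ otherwise. So the range of $M_L$ contains $\mathcal T_Le_k$ for every $k\ge1$. It contains $\mathcal T_Le_0$ because $h_0=e_0$.

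Thus $\det M_L$ is a nonzero polynomial in the coefficients of $h_0,\dots,h_L$. Taking coefficients with respect to the monomials in $\xi_1,\xi_2$, it is nonzero almost everywhere over both $\mathbb R$ and $\mathbb C$. These coefficients are linear coordinates on $\Pi_L\Lambda$. ∎

**Step 1.** With $L=2K-2$ we have $K(L+2)=2K^2$. By Lemma 2, for almost every $\Psi$, $E_{L+1}$ is injective if $P_*\ge2K^2$, and $E_n$ is injective if $P_*\ge K(n+1)$. Lemmas 3 and 4 give all the positive statements.

**Step 2.** Let $K<P_*<2K^2$, so that $K\ge2$. First assume that no angle occurs more than $K$ times, so $P=P_*$. Define $q$ by $Kq<P\le K(q+1)$. Then $1\le q\le2K-1$. For almost every $\Psi$, Lemma 2 shows that $E_{q-1}$ is injective and $E_q$ is onto.

The top $K\times K$ block of $\Psi$ is almost always invertible. Change the factorization so that this block is the identity. Different normalized matrices then have different column spans. By Fubini's theorem it suffices to treat almost every normalized pair of factors.

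Consider the polynomial map over $\mathbb F$

$$\Phi:(\Psi,h_0,\dots,h_{q-1})\mapsto(y_0,\dots,y_{q-1}).$$

The dimension of its domain exceeds that of its codomain by

$$X(P)=K(P-K)+\tfrac12Kq(q+1)-qP .$$

This expression is affine in $P$, with endpoint values

$$X(Kq)=\tfrac12K(q-1)(2K-q)\ge0,\qquad X(K(q+1))=\tfrac12Kq(2K-1-q)\ge0 .$$

If $q<2K-1$, the second value is positive, and $P>Kq$ gives $X(P)>0$. If $q=2K-1$, the first value is positive, and $P<2K^2=K(q+1)$ again gives $X(P)>0$.

Outside a proper algebraic set, the differential of $\Phi$ has its maximal rank, which is locally constant. By the constant rank theorem, the fiber through such a point is locally a manifold of dimension at least $X(P)>0$. Choose another point $(\Psi',h')$ of this fiber, close enough that $E_q$ remains onto for $\Psi'$. Injectivity of $E_{q-1}$ forces $\Psi'\ne\Psi$.

For $m<q$ we have $y_m\in V_m(\Psi')$ by construction. For $m\ge q$ we have $V_m(\Psi')=\mathbb C^P$. Lemma 1 yields a competitor whose temporal subspace lies in the column span of $\Psi'$, and hence differs from $V_0$.

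For a general schedule, retain $\min\{p_j,K\}$ frames at each angle. Apply the preceding argument to these $P_*$ frames to obtain a competitor $f'$ on them. For almost every $\Psi$, each discarded frame is a combination $f_t=\sum_uc_{tu}f_u$ of the $K$ retained frames at the same angle. Set $f'_t=\sum_uc_{tu}f'_u$. This reproduces $g_t$ without increasing the rank. The temporal subspaces still differ, because their restrictions to the retained times differ. This proves Part (i).

**Step 3.** If $P_*<K(n+1)$, then $E_n$ has a nonzero kernel element over $\mathbb F$. Adding it to $h_n$ changes $\Pi_nf$ and leaves the data unchanged.

If instead $K(n+1)\le P_*<2K^2$, then $P_*>K$, and Step 2 shows that $V_0$ is not determined. Since $(n+1)(n+2)/2\ge K$, the object $\Pi_nf$ almost always has rank $K$. By the remark after Definition 1, $f$ is not determined to degree $n$. ∎

### C. Proof of Theorem 2

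We first express Definition 3 in terms of moments, regarded as forms on $\mathbb C^2$. Let $\mathcal F\lambda$ denote the Fourier transform of $\lambda$, which is entire.

**Lemma 5.** *Let $a,\zeta\in\mathbb C^2\setminus\{0\}$ with $a_1\zeta_1+a_2\zeta_2=0$. For $\lambda\in L^2(\Omega)$, the following are equivalent:*

*(a) $H_m\lambda(\zeta)=0$ for all $m$.*

*(b) $\mathcal F\lambda$ vanishes on $\mathbb C\zeta$.*

*(c) $\lambda=a\cdot\nabla u$ for a compactly supported distribution $u$.*

*Proof.* Put $J_m(\xi)=\pi^{-1}\int\lambda(x)(x\cdot\xi)^m\,dx$. The polynomial $U_m$ has the parity of $m$ and leading coefficient $2^m$. Hence, for certain constants $c_{mj}$,

$$H_m\lambda=2^mJ_m+\sum_{1\le j\le m/2}c_{mj}(\xi_1^2+\xi_2^2)^jJ_{m-2j}.$$

By induction, (a) is equivalent to $J_m(\zeta)=0$ for all $m$. By the Taylor expansion of $\mathcal F\lambda$, this is (b).

Condition (b) says that $\mathcal F\lambda(\xi)/(a\cdot\xi)$ is entire. By Malgrange's division theorem [15, Thm. 7.3.2], a constant-coefficient equation with compactly supported right side $\lambda$ has a compactly supported distributional solution exactly when $\mathcal F\lambda$ divided by the symbol is entire. So (b) and (c) are equivalent. ∎

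**Part (i).** By Lemma 5, for each $\zeta\ne0$ no nonzero $c\in\mathbb C^K$ satisfies $c^Th_m(\zeta)=0$ for all $m$. Thus the vectors $h_m(\zeta)$ span $\mathbb C^K$.

Let $G$ range over the $K\times K$ matrices whose columns are among the $h_m$. The forms $\det G$ have no common zero outside the origin. By Hilbert's Nullstellensatz, the ideal they generate contains $\mathcal T_L$ for all large $L$.

The identity $(\det G)e_k=G\operatorname{adj}(G)e_k$ expresses $(\det G)e_k$ as a polynomial combination of the $h_m$. So every $p\in\mathcal T_L^K$ is a finite sum $\sum_mq_mh_m$ with polynomial $q_m$. Taking the homogeneous part of degree $L$ shows that $M_L$ is onto. Lemma 3 gives the remaining claims.

**Part (ii).** By Lemma 5, there are a nonzero complex combination $\lambda$ of the $\Lambda_k$ and a nonzero linear form $\ell$ that divides every $H_m\lambda$. We choose a new basis of spatial factors, and a form $Q$ of degree 1 or 2 dividing every $H_m\lambda$, according to three cases.

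* *$\mathbb F=\mathbb C$.* Take $\Lambda_0=\lambda$ and $Q=\ell$.
* *$\mathbb F=\mathbb R$, with $\lambda,\bar\lambda$ linearly dependent.* Scale $\lambda$ to be real, and take a real basis with $\Lambda_0=\lambda$. If $\ell$ is proportional to a real form, let $Q$ be that form. Otherwise $\bar\ell$ also divides each real form $H_m\lambda$, and we take $Q=\ell\bar\ell$.
* *$\mathbb F=\mathbb R$, with $\lambda,\bar\lambda$ linearly independent.* Take $\Lambda_0=\lambda$, $\Lambda_1=\bar\lambda$, the other factors real, and $Q=\ell$. The first two columns of $\Psi$ are then conjugate, and the others are real.

A change of basis affects neither $V_0$ nor the injectivity of $E_2$.

Choose a form $Q'$ of the same degree as $Q$, not proportional to $Q$, and nonzero at every $\theta_t$. In the second case choose it real. Let $v$ be the column of $\Psi$ belonging to $\lambda$, and put

$$v'_t=v_t\,Q(\theta_t)/Q'(\theta_t).$$

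For each $m$, the form $p_m=Q'\cdot(H_m\lambda)/Q$ lies in $\mathcal T_m$, and $v_tH_m\lambda(\theta_t)=v'_tp_m(\theta_t)$. Lemma 1 with $K=1$ gives $\lambda'\in L^2(\Omega)$, real in the second case, such that $\lambda'v'^T$ and $\lambda v^T$ have the same data.

Replace $\lambda v^T$ by $\lambda'v'^T$ in $f$. In the third case, also replace the conjugate term by the conjugate of the new term. The result is a competitor over $\mathbb F$. Its temporal subspace lies in the span of $K$ vectors, one of which is $v'$.

Suppose this temporal subspace were $V_0$. Then $v'=\Psi c$ for some $c\in\mathbb C^K$, which means $E_{\deg Q}(Qe_0-Q'c)=0$. Injectivity gives $Q=c_0Q'$, a contradiction. The last assertion follows from the remark after Definition 1. ∎

### D. Proof of Theorem 3

Let $S$, $C_j$ and $B$ be the matrices of Algorithm 1 on exact data. Since $2L\ge L+1$, Lemma 3 shows that $S$ projects onto $V_L$ and that $\ker B=V_0$. For $m\le N$, the singular values of $E_m$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. We begin with the spectral gap.

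**Lemma 6.** *Every nonzero eigenvalue of $B$ is at least $1/4$.*

*Proof.* Given $v\in\mathbb C^P$, let $d_\pm=\operatorname{dist}(v,D^{\pm L}V_L)$. The terms $C_0$ and $C_L$ give $\langle v,Bv\rangle\ge d_+^2+d_-^2$.

The nearest points have the form $E_{2L}p_\pm$, where $p_+$ has only nonnegative frequencies and $p_-$ has only nonpositive frequencies. The triangle inequality gives $\|p_+-p_-\|\le\sqrt2(d_++d_-)$.

Write $p_\pm=c_\pm+r_\pm$, with $c_\pm$ the constant terms. The three terms $r_+$, $r_-$ and $c_+-c_-$ are orthogonal, so $\|r_++r_-\|\le\|p_+-p_-\|$. Since $E_{2L}$ maps constants into $V_0$,

$$\operatorname{dist}(v,V_0)\le\Big\|v-E_{2L}\frac{p_++p_-}2\Big\|+\frac12\|E_{2L}(r_++r_-)\|\le\frac{1+\sqrt3}2(d_++d_-).$$

Squaring gives $\operatorname{dist}(v,V_0)^2\le4\langle v,Bv\rangle$. ∎

**Part (i).** The Hilbert–Schmidt norm of $\tilde Y_L-Y_L$ is $\varepsilon$. The matrix $Y_L$ has rank $K(L+1)$, and by (6) its smallest nonzero singular value is at least $\gamma_L/\sqrt2$.

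Optimality of the truncated SVD gives $\|(I-\hat S)\tilde Y_L\|\le\varepsilon$, and hence $\|(I-\hat S)Y_L\|\le2\varepsilon$. The two projectors have equal rank, so

$$\|\hat S-S\|=\|(I-\hat S)S\|\le\frac{3\varepsilon}{\gamma_L},\qquad\|\hat B-B\|\le\frac{9\varepsilon}{\gamma_L}.\tag{9}$$

Let $v$ be a unit vector in the span of $\hat\Psi$. Weyl's inequality gives $\|\hat Bv\|\le9\varepsilon/\gamma_L$, so $\|Bv\|\le18\varepsilon/\gamma_L$. By Lemma 6, $\operatorname{dist}(v,V_0)\le72\varepsilon/\gamma_L$.

The output does not change if $\hat\Psi$ is multiplied on the right by a unitary matrix. Aligning principal vectors loses at most a factor $\sqrt2$, so we may assume that $\Delta=\hat\Psi-\Psi$ satisfies

$$\|\Delta\|\le\eta:=120\,\varepsilon/\gamma_L,\qquad\sqrt{n+1}\,\eta\le\tfrac15 .$$

Expanding an element of $\mathcal T_m^K$ in the $m+1$ monomials and using the Cauchy–Schwarz inequality gives

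$$\|\hat E_m-E_m\|\le\sqrt{m+1}\,\eta .\tag{10}$$

Thus for $m\le n$, $\hat E_m$ is injective and $\|\hat E_m^+\|\le2$. Consequently

$$\hat h_m-h_m=\hat E_m^+\nu_m-\hat E_m^+b_m,\qquad b_m=(\hat E_m-E_m)h_m .$$

The $b_m$ are the measured moments of the object $\Lambda\Delta^T$. By (2),

$$\sum_m\|b_m\|^2\le\|\Lambda\Delta^T\|^2\le\eta^2\|f\|^2.$$

Now $\hat f-\Pi_nf=(\hat\Lambda-\Pi_n\Lambda)\hat\Psi^T+(\Pi_n\Lambda)\Delta^T$, and $\hat\Psi$ has orthonormal columns. Using (2) and the triangle inequality,

$$\Big|\,\|\hat f-\Pi_nf\|-R\,\Big|\le3\sqrt{n+1}\,\eta\|f\|,\qquad R^2=\sum_{m\le n}(m+1)\|\hat E_m^+\nu_m\|^2 .\tag{11}$$

Since $\|\hat E_m^+\|\le2$, this proves (7).

**Part (ii).** Run Algorithm 1 on the exact data $\tilde y_m$ of $f'=\Lambda'\Psi'^T$. We show that it returns $\Pi_nf'$.

Since $\varepsilon<\gamma_L/\sqrt2$, the matrix $\tilde Y_L$ has rank at least $K(L+1)$. Its range lies in $V_L(\Psi')$. Therefore $f'$ has rank $K$, and $\hat S$ projects onto $V_L(\Psi')$. It follows that $V_0(\Psi')\subset\ker\hat B$.

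By Lemma 6 and (9), the $(K+1)$-st smallest eigenvalue of $\hat B$ is positive. So $\hat\Psi$ spans $V_0(\Psi')$. The $\hat E_m$ are injective for $m\le n$, and hence $\hat f=\Pi_nf'$. Part (i) now applies. ∎

### E. Proof of Theorem 4

If a centered real or circular complex Gaussian vector has covariance $\Sigma$, its squared norm has mean $\operatorname{tr}\Sigma$ and variance at most $2\|\Sigma\|\operatorname{tr}\Sigma$. The same holds for a complex linear image of a real Gaussian vector.

**Part (i).** Fix $\Lambda^0\in\mathcal C$ and $T>0$. Define a prior by adding to each $h_m$ of $\Lambda^0$, for $m\le n$, an independent centered Gaussian over $\mathbb F$ with covariance $(T\sigma^2/P)I$. By (2), the expected squared size of the perturbation of $\Lambda^0$ is $T\rho^2\to0$. Since $\mathcal C$ is open, its prior probability tends to one.

Given $\Psi$ and the data, the $h_m$, $m\le n$, are independent Gaussians with covariances

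$$\Sigma_m=\frac{\sigma^2}P\big(E_m^*E_m+T^{-1}I\big)^{-1}.$$

The operator $E_m$ maps each $z^{m-j}w^je_k$ to a unit vector. So for every schedule the eigenvalues of $E_m^*E_m$ have mean one. Jensen's inequality gives

$$\operatorname{tr}\Sigma_m\ge\frac{T}{T+1}\cdot\frac{\sigma^2K(m+1)}P .$$

The posterior covariance of $\Pi_nf$ therefore has trace between $\rho^2T/(T+1)$ and $T\rho^2$. Its norm is at most $(n+1)T\sigma^2/P=O(\rho^2/n^2)$.

We may assume $\tau<1$. Choose $T$ with $T/(T+1)>(1-\tau)^2$. By Chebyshev's inequality, the ball of radius $(1-\tau)\rho$ about the posterior mean has posterior probability $o(1)$, uniformly in the data. By Anderson's inequality [16], translating a ball away from the mean of a Gaussian measure cannot increase its probability. The same bound therefore holds for the ball about $\check f$. Averaging over the data and discarding the prior mass outside $\mathcal C$ proves (i).

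**Part (ii).** All estimates below are uniform over $\mathcal C$, and we take $n\ge2L$. Since $L$ is fixed, $\varepsilon=O(\sigma)$ in probability. Moreover,

$$\sigma\sqrt n\asymp\rho\sqrt P/n=o(\rho).$$

So the hypotheses of Theorem 3 hold with probability tending to one, and the bound in (11) is $o(\rho)$ in probability. By (10) and $\delta_n\to0$, the singular values of all $\hat E_m$, $m\le n$, tend uniformly to one in probability.

It remains to show that $R/\rho\to1$. The terms of $R^2$ with $m\le L$ total $O(\sigma^2)=o(\rho^2)$ in probability.

The subspace spanned by $\hat\Psi$ depends only on $\nu_0,\dots,\nu_L$. Conditionally on these, the remaining terms have total mean

$$\frac{\sigma^2}P\sum_{L<m\le n}(m+1)\operatorname{tr}(\hat E_m^*\hat E_m)^{-1}=(1+o(1))\rho^2$$

and variance $O(\rho^4/n^2)$. Chebyshev's inequality completes the proof. ∎

### F. Proofs of Propositions 1 and 2

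**Proposition 1(i).** In the monomial basis, $E_N^*E_N=P^{-1}\sum_t\bar a_ta_t^T$, where $a_t=\psi_t\otimes(e^{i(N-2j)\theta_t})_{j=0}^N$. The summands are independent and positive semidefinite, with norm at most $\beta=\mu K(N+1)/P$. Their means sum to $I$. For such a sum in dimension $d$, the matrix Chernoff inequality [17, Thm. 1.1] bounds the probability of a deviation larger than $\delta$ by $2d\exp(-\delta^2/(3\beta))$. Take $d=K(N+1)$. ∎

**Proposition 1(ii).** Within a block, the lowest $\log_2b$ digits of $t$ take all values while the others are fixed. The angles of the block thus form a shifted grid of $b$ points with spacing $\pi/b$. Averaging over this grid integrates $e^{2ij\theta}$ exactly for $|j|\le N$.

Let $\Psi^\circ$ replace each row of $\Psi$ by the first row of its block, and let $E_N^\circ$ be the corresponding operator. Exact integration gives

$$\|(E_N-E_N^\circ)p\|\le\omega\|p\|,\qquad\|E_N^\circ p\|^2=\frac1\pi\int_0^\pi\|\Psi^\circ p(\theta)\|^2\,d\theta .$$

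Also $\big|\|\Psi^\circ c\|-|c|\big|\le\omega|c|$ for $c\in\mathbb C^K$. Hence $\big|\|E_Np\|-\|p\|\big|\le2\omega\|p\|$, which gives the claim. ∎

**Proposition 2.** Let $\mathcal I=\{m:L/4\le m\le3L/4\}$, so $|\mathcal I|\ge L/2$. Let $W$ be the diagonal operator on $\mathcal T_L^K$ with weight $W_j=\min\{j,L-j\}+1$ on $z^{L-j}w^je_k$. For $m\in\mathcal I$, define independent Gaussian operators $G_m:\mathcal T_{L-m}\to\mathcal T_L^K$ by

$$G_mq=\frac{\sqrt{m+1}}{s_m}\,W^{-1/2}(qh_m).$$

The monomial coefficients of $\sqrt{m+1}\,h_m/s_m$ are uncorrelated and have unit variance. So $\mathbb EG_mG_m^*$ is diagonal, with entries $(\min\{j,L-j,m,L-m\}+1)/W_j$. Likewise $\mathbb EG_m^*G_m$ is diagonal, with entries at most $K\sum_jW_j^{-1}$. Therefore

$$\tfrac12I\preceq\mathbb EG_mG_m^*\preceq I,\qquad\mathbb EG_m^*G_m\preceq\kappa I,\qquad\kappa=2K(1+\log(L+1)).$$

Put $X_m=G_mG_m^*$. Write $G_m=\sum_i\chi_iA_i$, with fixed matrices $A_i$ and independent real standard Gaussians $\chi_i$. Wick's formula gives

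$$\mathbb EX_m^2=\Big(\sum_iA_iA_i^*\Big)^2+\sum_{i,j}A_iA_j^*A_jA_i^*+\sum_{i,j}(A_iA_j^*)^2 .$$

The first term is at most $I$, and the second is at most $\kappa I$. The third is at most the second, by the inequality $Z^2+Z^{*2}\preceq ZZ^*+Z^*Z$ applied to $Z=A_iA_j^*$. Thus $\mathbb EX_m^2\preceq3\kappa I$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain for $\beta>0$

$$\mathbb Ee^{-\beta X_m}\preceq\exp\big(-\beta/2+3\kappa\beta^2/2\big)I.$$

For independent Hermitian matrices, the master tail bound [17, Thm. 3.6] states that

$$\Pr\Big(\lambda_{\min}\Big(\sum_mX_m\Big)\le x\Big)\le e^{\beta x}\operatorname{tr}\exp\Big(\sum_m\log\mathbb Ee^{-\beta X_m}\Big).$$

With $x=|\mathcal I|/4$ and $\beta=1/(12\kappa)$, the right side is at most $K(L+1)e^{-|\mathcal I|/(96\kappa)}$. This is at most the stated probability.

Outside this event, $\sum_{m\in\mathcal I}X_m\succeq(L/8)I$. Since $m+1\le L$ on $\mathcal I$ and $W\succeq I$,

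$$M_LM_L^*\succeq\frac{s^2}L\,W^{1/2}\Big(\sum_{m\in\mathcal I}X_m\Big)W^{1/2}\succeq\frac{s^2}8I .$$

Hence $\gamma_L\ge s/3$. ∎
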